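# Memory-Induced Chaos in Generalized Langevin Equations: A Sharp Decay Threshold for Trajectory Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a weak memory kernel must decay to preserve the stability of Langevin trajectories driven by common noise. Let $p_*$ be the moment index of the largest amplification of an infinitesimal error in the memoryless dynamics, and let the kernel decay like $t^{-\alpha}$ with $\alpha>1$. If $\alpha p_*>1$, initial errors decay at the rate of the kernel and kernel errors have a linear effect, uniformly in time. Neither large friction nor global convexity is needed. If $\alpha p_*<1$ and the potential is anharmonic, stability fails however weak the memory is. The pure power law prevents almost sure synchronization, and an arbitrarily small smooth ripple on it produces a positive Lyapunov exponent. This happens even when the memoryless dynamics synchronizes exponentially fast. For every $\alpha$, both regimes occur in a fixed strongly convex potential as the friction varies.

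## 1 Introduction

A particle in a potential $U$, subject to friction with memory and white noise, obeys the generalized Langevin equation (GLE)

$$
dX_t=V_t\,dt,\qquad dV_t=-\gamma V_t\,dt-\nabla U(X_t)\,dt-\int_0^tK(t,s)V_s\,ds\,dt+\sigma\,dB_t. \tag{1.1}
$$

Here $X_t,V_t\in\mathbb R^d$. The kernel is usually estimated from data [16], so one wants to know whether small errors in the kernel or the initial state remain small along a trajectory. Let $Z=(X,V)$ solve (1.1), let $\tilde Z$ solve it with a kernel $\tilde K$ and the same Brownian motion, and put $\xi=\tilde Z-Z$.

Lang and Lu [17] proved that $\xi$ decays at a rate set by the kernel, up to a term proportional to the kernel error. They assume a strongly convex potential, large friction and a sufficiently small kernel. They observe that simulations suggest contraction at moderate friction too, and they leave that regime as an open problem.

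One might expect that, whenever the memoryless dynamics synchronizes, a small integrable kernel merely slows the convergence to its own decay rate. We show that this is false, and we identify the correct condition.

**Remark 1.1.** Our results concern trajectories under common noise. Their instability does not imply instability of the laws, which can be compared through other couplings.

### 1.1 Main contributions

Let $\Phi_t$ be the stochastic flow of (1.1) with $K=0$, and let $J_t(z)=D\Phi_t(z)$. Define

$$
\mathcal M=\sup_{t\ge0}\|J_t(0)\|,\qquad p_*=\sup\{p>0:\mathbb E\mathcal M^p<\infty\}\in[0,\infty],
$$

with $\sup\emptyset=0$. If $p_*>0$, the memoryless dynamics synchronizes exponentially fast (Proposition 2.4). In the regime of [17], $p_*=\infty$.

**Theorem 1.2 (Informal main result).** *Consider kernels of size $\varepsilon(1+t-s)^{-\alpha}$, with $\alpha>1$ and $\varepsilon>0$ sufficiently small.*

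1. *If $\alpha p_*>1$, every such kernel gives synchronization and a time-uniform linear error bound.*
2. *If $\alpha p_*<1$ and $U$ is anharmonic, the pure power law prevents almost sure synchronization. There are also smooth, positive, positive-definite, translation-invariant kernels of this size for which (1.1) has a positive Lyapunov exponent.*
3. *For a strongly convex oscillator whose period depends on its energy, $p_*$ takes every value in $(0,\infty]$ as the friction varies at fixed temperature.*

Theorems 3.1, 4.1 and 5.1 give the precise statements.

The heuristic reason for the threshold is as follows. An error of size one leaves a memory force of size $\varepsilon n^{-\alpha}$ after time $n$. A rare burst of expansion restores this to size one with probability about $(\varepsilon n^{-\alpha})^{p_*}$. If $\alpha p_*<1$, these probabilities have infinite sum for every $\varepsilon>0$.

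The difficulty is that the forces left by different bursts can cancel. We first show that, whatever cancellations occur, the error is bounded in $\ell^p$ until its running maximum doubles, for some $p<1/\alpha$. We then show that such a sparse error cannot cancel its own memory for long.

### 1.2 Related works

**Langevin equations and synchronization.** The estimates in [17] build on contracting distances from [10, 20]. Synchronization for Markovian equations is studied in [11], and for fractional noise in [6]. The role of moment Lyapunov exponents in the tails of trajectory separations is classical [2, 5, 15, 18]. Memoryless oscillators can be chaotic at small friction [3, 4]. Section 5 uses the scaling of those papers, which goes back to [19].

**Bursts in equations with memory.** Herrera-Marín [13, 14] studies heavy-tailed bursts and pathwise growth for Volterra equations with externally switched regimes. Here the bursts come from the nonlinear dynamics itself, and the memory is arbitrarily weak.

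**Pinning models.** The closest analogue of our threshold is the critical point of the reduced wetting model. Its rare-stretch bound is due to Bodineau and Giacomin [7], and Toninelli [21] proved a matching bound by fractional moments. Our stability proof uses the fractional moment idea. Their partition functions are sums of positive terms, so the lower bound does not transfer to (1.1).

**Positioning.** To our knowledge, neither chaos caused by arbitrarily weak integrable memory nor the threshold $\alpha p_*=1$ has been established for Langevin dynamics.

**Notations.** Fix $\alpha>1$ and put

$$
h(t)=(1+|t|)^{-\alpha},\qquad \|K\|_\alpha=\sup_{s\le t}\frac{\|K(t,s)\|}{h(t-s)},\qquad \|K\|_S=\sup_t\int_0^t\|K(t,s)\|\,ds .
$$

For $z=(x,v)$, let $b(z)=(v,-\gamma v-\nabla U(x))$, $A(x)=Db(z)$, $L=\sup\|A\|$ and $\iota v=(0,v)$. We write $\xi=(y,w)$, so that $\dot y=w$. The symbol $*$ denotes convolution of functions or sequences, and $(\mathcal F_t)$ is the Brownian filtration. Initial states are deterministic and lie in a fixed bounded set, on which constants may depend.

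**Outline.** Section 2 treats the memoryless flow. Sections 3 and 4 prove the two sides of the threshold. Section 5 gives examples.

## 2 Preliminary on contraction and bursts

The first assumption is in force throughout. The second is used only for instability.

**Assumption 1.** *The friction $\gamma$ is positive and $\sigma$ is invertible. The Hessian $\nabla^2U$ is bounded, uniformly continuous, and uniformly positive definite outside a ball.*

**Assumption 2.** *For all nonzero $e,e'\in\mathbb R^d$, the function $x\mapsto e\cdot\nabla^2U(x)e'$ is not constant.*

For $d=1$, Assumption 2 says that $U$ is not quadratic. In any dimension it holds if the Hessians lie in no proper affine subspace of the symmetric matrices.

### 2.1 Calm times

**Lemma 2.1.** *Let $k(n)=(1+n)^{-a}$ with $a>1$. If nonnegative sequences satisfy $u\le k*v+\varepsilon\,k*u$, with $\varepsilon$ small depending on $a$, then $u\le2\,k*v$.*

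*Proof.* We have $k*k\le Ck$. If $\varepsilon C\le1/2$, convolving the hypothesis with $k$ gives $k*u\le2C\,k*v$. Substitute this into the hypothesis. ∎

Let $W(z)=(U(x)+|v|^2/2+c\,x\cdot v+C)^{1/2}$, with $c>0$ small and $C$ large. Since $x\cdot\nabla U\ge c'|x|^2-C'$, the function $W$ is Lipschitz, is comparable to $1+|z|$, and satisfies $b\cdot\nabla W\le-c''W+C''$.

Suppose $\|K\|_\alpha\le\varepsilon$. Let $\beta_n$, $\bar Z_n$ and $G_n$ be the suprema over $[n,n+1]$ of $|B_t-B_n|$, $|Z_t|$ and the magnitude of the memory force. Comparison with the noiseless memoryless flow gives, for some $\theta_0<1$,

$$
\begin{gathered}
W(Z_{n+1})\le\theta_0W(Z_n)+C(1+\beta_n+G_n),\\
\bar Z_n\le C(W(Z_n)+\beta_n+G_n),\qquad G\le C\varepsilon\,h*\bar Z .
\end{gathered} \tag{2.1}
$$

For small $\varepsilon$, Lemma 2.1 yields $\bar Z\le C\,h*(1+\beta)$.

Given $\rho\ge1$, define the Lindley recursion

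$$
q_0=0,\qquad q_{n+1}=(q_n+\beta_n-\rho)_+ .
$$

We call $n$ *calm* if $q_n=0$. Since $\sum_{j=n-k}^{n-1}\beta_j\le\rho k+q_n$, summation by parts gives $(h*\beta)_{n-1}\le C\rho+q_n$. Hence

$$
W(Z_n)+\bar Z_{n-1}+\varepsilon^{-1}G_{n-1}+\int_0^nh(n-s)|V_s|\,ds\le C(\rho+q_n). \tag{2.2}
$$

Call $(z,q)$ *admissible* if $W(z)\le D\big(2\rho/(1-\theta_0)+q\big)$, where $D$ is a large constant. By (2.2), $(Z_n,q_n)$ is admissible. By (2.1), the memoryless flow preserves admissibility, also when the recursion starts from $q_0>0$. Let $\mathcal D$ be the compact set of $z$ for which $(z,0)$ is admissible. We take $D$ large enough that $0\in\mathcal D$.

Given a finite upper bound $\bar p$ for the exponents in use, take $\rho$ so large that $\mathbb Ee^{2(\beta_0-\rho)}\le e^{-2(\bar pL+1)}$. Then $\mu:=\mathbb Ee^{\beta_0-\rho}\le e^{-\bar pL-1}$. If $\ell$ is the first positive calm time, the recursion gives

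$$
\mathbb E[e^{q_n};\ell>n]\le\mu^ne^{q_0},\qquad \mathbb Ee^{q_n}\le\mu^ne^{q_0}+2,\qquad \sup_n\mathbb Ee^{2q_n}<\infty. \tag{2.3}
$$

The results of this section hold for every sufficiently large $\rho$.

**Lemma 2.2.** *Let $p\le\bar p$, and let $\Delta_n$ be either $\|J_n(z)\|$ or $|\Phi_n(z)-\Phi_n(z')|$. Suppose $\mathbb E[\Delta_n^p;q_n=0]\to0$ uniformly over starting points in $\mathcal D$ with $q_0=0$. Then, uniformly over admissible starting points,*

$$
\mathbb E[\Delta_n^pe^{q_n}]\le o(1)\,(1+\Delta_0^p)e^{q_0}\qquad(n\to\infty).
$$

*Proof.* We have $\Delta_{n+1}\le e^L\Delta_n$. If $q_0=0$, decomposing at the last calm time gives

$$
\mathbb E[\Delta_n^pe^{q_n}]\le\sum_{j\le n}e^{-(n-j)}\,\mathbb E[\Delta_j^p;q_j=0].
$$

This is bounded by a sequence $\delta_n\to0$. For general $q_0$, decomposing at $\ell$ gives the bound

$$
e^{q_0}\Big(e^{-n}\Delta_0^p+\sum_{j=1}^n\mu^{j-1}e^{pLj}\delta_{n-j}\Big).\qquad ∎
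$$

The next lemma is an instance of coupling by change of measure [1].

**Lemma 2.3.** *Let $\|K\|_\alpha\le1$, $\theta>1$ and $\phi\in C_c^\infty(n,n+1)$. For every measurable set $E$ of paths,*

$$
\mathbb P(X+\phi\in E\mid\mathcal F_n)^\theta\le C\,\mathbb P(X\in E\mid\mathcal F_n),
$$

*where $C$ depends on $\phi$ only through $\|\phi\|_{C^2}$. For $n=0$, the function $\phi$ need not vanish near $0$, provided the process on the right starts from $Z_0+(\phi,\dot\phi)(0)$.*

*Proof.* The path $X+\phi$ solves (1.1) with $dB_t+u_t\,dt$ in place of $dB_t$, where

$$
\sigma u_t=\ddot\phi_t+\gamma\dot\phi_t+\nabla U(X_t+\phi_t)-\nabla U(X_t)+\int_0^tK(t,s)\dot\phi_s\,ds .
$$

Since $h\in L^2$, the integral $\int_0^\infty|u_t|^2dt$ has a deterministic bound. All positive and negative moments of the Girsanov density are therefore bounded. Apply Hölder's inequality. ∎

### 2.2 Contraction below $p_*$

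Put $\mathcal M_{\mathcal D}(z)=\sup\{\|J_n(z)\|:n\ge1,\ \Phi_n(z)\in\mathcal D\}$.

**Proposition 2.4.** *Let $0<p<p_1\le\bar p$ and suppose $\mathbb E\mathcal M_{\mathcal D}(0)^{p_1}<\infty$. There is an integer $T$ such that, for all admissible $(z,q_0)$ and $(z',q_0)$,*

$$
\mathbb E[\|J_T(z)\|^pe^{q_T}]\le\tfrac14e^{q_0}, \tag{2.4}
$$

$$
\mathbb E[|\Phi_T(z)-\Phi_T(z')|^pe^{q_T}]\le\tfrac14|z-z'|^pe^{q_0}. \tag{2.5}
$$

The hypothesis holds if $p_1<p_*$. Conversely, iterating (2.4) gives $\mathbb E\|J_t(0)\|^p\le Ce^{-ct}$, and hence $p\le p_*$. The passage from local to global contraction below follows ideas of [11, 12].

*Proof.* **Step 1: a contracting stretch of noise.** If $|x_0|$ is large, every segment starting at $x_0$ has at most a small fraction of its length in the ball of Assumption 1. Thus $x_0$ is the only critical point of $U(x)-\nabla U(x_0)\cdot x$, and it is a nondegenerate minimum.

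Replace $\sigma B_t$ by $t\nabla U(x_0)$. By LaSalle's principle, the resulting flow attracts bounded sets to $(x_0,0)$. This equilibrium is linearly stable, so the Jacobian tends to zero uniformly on bounded sets.

Take $\rho>|\sigma^{-1}\nabla U(x_0)|+1$. By continuity in the noise, for each $\delta>0$ there is $m$ such that, with positive probability,

$$
\beta_0,\dots,\beta_{m-1}\le\rho\quad\text{and}\quad\|J_m\|\le\delta\ \text{ on the convex hull of }\mathcal D .
$$

Almost surely such a stretch begins at some calm time. Let $\nu_\delta$ be the calm time at which one is first completed. It depends only on the noise.

**Step 2: proof of (2.4).** Changing the path on $[0,1]$ changes $\|J_n\|$ by at most a factor $e^{2L}$. Lemma 2.3 therefore gives

$$
\sup_{z\in\mathcal D}\mathbb P(\mathcal M_{\mathcal D}(z)>R)\le CR^{-p_1/\theta}.
$$

Taking $\theta<p_1/p$ shows that the variables $\mathcal M_{\mathcal D}(z)^p$ are uniformly integrable.

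At calm times $n>\nu_\delta$ we have $\|J_n(z)\|\le\delta(1+\mathcal M_{\mathcal D}(z))\mathcal M'$, where $\mathcal M'$ is the same supremum restarted at $\nu_\delta$. Thus $\|J_n(z)\|\mathbf 1_{q_n=0}\to0$ in probability, and then in $L^p$, uniformly on $\mathcal D$. Lemma 2.2 gives (2.4) for all large $T$. Fix one such time $T_0$.

**Step 3: proof of (2.5).** Let $\Delta_n=|\Phi_n(z)-\Phi_n(z')|$. By uniform continuity of $A$, there is $r>0$ such that (2.5) holds at time $T_0$, with constant $1/2$, whenever $\Delta_0\le r$. If $k_0$ is the first $k\ge0$ with $\Delta_{kT_0}>r$, then

$$
\mathbb E[\Delta_{kT_0}^pe^{q_{kT_0}};k_0\ge k]\le2^{-k}\Delta_0^pe^{q_0}. \tag{2.6}
$$

In particular, $\mathbb P(k_0<\infty)\le2(\Delta_0/r)^pe^{q_0}$. Apply both bounds from time $\nu_\delta$, when the distance is at most $\delta\operatorname{diam}\mathcal D$. As $\delta$ is arbitrary, $\Delta_n\to0$ in probability, uniformly on $\mathcal D\times\mathcal D$.

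The distance is bounded at calm times. Lemma 2.2 thus gives $\delta_n\to0$ such that $\mathbb E[\Delta_n^pe^{q_n}]\le\delta_n\Delta_0^pe^{q_0}$ whenever $\Delta_0>r$. For arbitrary $\Delta_0$, decompose according to $k_0$ and use (2.6):

$$
\mathbb E[\Delta_{nT_0}^pe^{q_{nT_0}}]\le\Big(2^{-n}+\sum_{k\le n}2^{-k}\delta_{(n-k)T_0}\Big)\Delta_0^pe^{q_0}.
$$

The factor in parentheses tends to zero. ∎

### 2.3 Bursts above $p_*$

For a continuous path $x$ on $[0,1]$, let $\Xi(x,\xi_0,f)$ be the value at time $1$ of the solution of $\dot\xi=A(x_t)\xi+\iota f_t$.

**Lemma 2.5.** *Suppose Assumption 2 holds. Let $\mathcal P\subset C([0,1];\mathbb R^d)$ be compact. Let $\mathcal C\subset\mathbb R^{2d}\times L^\infty$ be weak-star compact, with $(0,0)\notin\mathcal C$. There are $c>0$ and finitely many $\phi_i\in C_c^\infty(0,1)$ such that*

$$
\max_i\big|F\big(\Xi(x+\phi_i,\xi_0,f)-\Xi(x,\xi_0,f)\big)\big|\ge c\|F\|
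$$

*for every matrix $F$, every $x\in\mathcal P$ and every $(\xi_0,f)\in\mathcal C$.*

*Proof.* The map $\Xi$ is jointly continuous on these sets. By compactness, it suffices to show that $e\cdot\Xi(x+\phi,\xi_0,f)$ is not constant in $\phi$ for any unit vector $e$.

Suppose it is constant. By dominated convergence, it is also unchanged when $x$ is replaced on $[t,t+s]$ by a constant $x'$. Let $(\pi,\varpi)$ solve the adjoint equation

$$
\dot\pi=\nabla^2U(x_t)\varpi,\qquad\dot\varpi=-\pi+\gamma\varpi,\qquad(\pi,\varpi)_1=e .
$$

Differentiating at $s=0$ gives $\varpi_t\cdot(\nabla^2U(x')-\nabla^2U(x_t))y_t=0$ for all $x'$ and all $t\in(0,1)$. By Assumption 2, $\varpi_t=0$ wherever $y_t\ne0$. Since $(\xi_0,f)\ne0$, the function $y$ is nonzero on some interval. Both $\varpi$ and $\pi$ vanish there, which contradicts $e\ne0$. ∎

**Proposition 2.6.** *Suppose Assumption 2 holds and $p_*<p\le\bar p$. There are $R\ge2$ and $T$ such that, for every unit vector $e$ and every $z$ within distance $1$ of $\mathcal D$,*

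$$
\mathbb P\big(\Phi_n(z)\in\mathcal D\text{ and }|J_n(z)e|\ge2R\text{ for some }1\le n\le T\big)\ge2R^{-p}.
$$

*Proof.* Choose $p_*<p_1<p_2<p$ and $\theta>1$ with $\theta^2p_2<p$. Proposition 2.4 implies $\mathbb E\mathcal M_{\mathcal D}(0)^{p_1}=\infty$. Hence

$$
\mathbb P(\mathcal M_{\mathcal D}(0)>R_1)>R_1^{-p_2}
$$

for arbitrarily large $R_1$. This remains true when the supremum is restricted to $n\le T-1$, for large $T$. The constants below do not depend on $R_1$ or $T$.

On $\{\beta_0\le\rho\}$, the path on $[0,1]$ lies in a fixed compact set and $\Phi_1(z)$ is bounded. By the Markov property and Lemma 2.3, with probability at least $cR_1^{-\theta p_2}$ this event occurs and some $2\le n\le T$ satisfies

$$
\Phi_n(z)\in\mathcal D,\qquad\|J_nJ_1^{-1}\|\ge cR_1 .
$$

Apply Lemma 2.5 with $f=0$ and $F=J_nJ_1^{-1}$. Along one of the paths $X$ and $X+\phi_i$, which agree after time $1$, we get $|J_ne|\ge c'R_1$. By a union bound and Lemma 2.3, this happens along $X$ itself with probability at least $cR_1^{-\theta^2p_2}$. Set $2R=c'R_1$ and take $R_1$ large. ∎

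## 3 Error analysis above the threshold

**Theorem 3.1.** *Let $1/\alpha<p<p_*$. There are $\varepsilon_0,C>0$ such that, if $\|K\|_\alpha,\|\tilde K\|_\alpha\le\varepsilon_0$, then for all $t\ge0$,*

$$
\mathbb E\sup_{s\in[t,t+1]}|\xi_s|^p\le C\big(|\xi_0|^ph(t)^p+\|K-\tilde K\|_S^p\big). \tag{3.1}
$$

*In particular, $\xi_t\to0$ almost surely when $\tilde K=K$.*

*Proof.* Take $\bar p\in(p,p_*)$ and $T$ from Proposition 2.4. Write $I_n=[nT,(n+1)T]$ and $\delta=\|K-\tilde K\|_S$. The error satisfies

$$
\dot\xi=b(Z+\xi)-b(Z)+\iota f,\qquad f_t=-\int_0^t\tilde K(t,s)w_s\,ds+\int_0^t(K-\tilde K)(t,s)V_s\,ds .
$$

Let $\bar\xi$ solve this equation on $I_n$ with $f=0$, starting from $\xi_{nT}$. We claim that, for small $\varepsilon_0$,

$$
\mathbb E\big[|\bar\xi_{(n+1)T}|^pe^{q_{(n+1)T}}\mid\mathcal F_{nT}\big]\le\tfrac12|\xi_{nT}|^pe^{q_{nT}}. \tag{3.2}
$$

By (2.3), the left side is at most $(e^{-T}e^{q_{nT}}+2e^{pLT})|\xi_{nT}|^p$. This proves (3.2) when $q_{nT}$ exceeds some constant $q^*$.

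If $q_{nT}\le q^*$, compare $Z$ and $Z+\bar\xi$ with the memoryless trajectories from the same states. By (2.2), they deviate from these by at most

$$
C\varepsilon_0\Big(\rho+q^*+\sum_{nT\le j<(n+1)T}\beta_j\Big).
$$

For each pair, the difference solves a linear equation whose matrix is the average of $A$ over the joining segment. Since $A$ is bounded and uniformly continuous, (3.2) follows from (2.5) and dominated convergence.

Put $p_0=\min(p,1)$ and $\langle Y\rangle_n=\mathbb E[|Y|^pe^{q_{nT}}]^{p_0/p}$. This quantity is subadditive and homogeneous of degree $p_0$. By (2.3), $\langle Y\rangle_n\le C\langle Y\rangle_m$ if $m\le n$ and $Y$ is $\mathcal F_{mT}$-measurable. Define

$$
u_n=\langle\xi_{nT}\rangle_n,\qquad v_n=\Big\langle\sup_{I_n}|\xi|\Big\rangle_{n+1},\qquad\varphi_n=\Big\langle\int_{I_n}|f|\Big\rangle_{n+1}.
$$

All moments of both trajectories are uniformly bounded, because $\bar Z\le C\,h*(1+\beta)$. The Minkowski and Cauchy–Schwarz inequalities, with (2.3), give

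$$
\varphi\le C\varepsilon_0^{p_0}\,h^{p_0}*v+C\delta^{p_0}.
$$

Grönwall's inequality and (3.2) give $u_{n+1}\le2^{-p_0/p}u_n+C\varphi_n$ and $v_n\le C(u_n+\varphi_n)$. Since $\alpha p_0>1$, these combine to

$$
v\le C|\xi_0|^{p_0}h^{p_0}+C\delta^{p_0}+C\varepsilon_0^{p_0}\,h^{p_0}*v .
$$

Lemma 2.1 yields (3.1). Almost sure convergence follows from $\sum_nh(n)^p<\infty$. ∎

## 4 Chaos below the threshold

Fix a real even Schwartz function $\psi$ with $\int\psi=1$ and compactly supported Fourier transform. For signs $\varsigma_j=\pm1$ and $\kappa\in[0,1]$, consider the scalar translation-invariant kernel

$$
K(t)=\varepsilon(1+t)^{-\alpha}\big(1+\kappa\zeta(t)\big)\mathbf 1_{t\ge0},\qquad\zeta(t)=\sum_{j\in\mathbb Z}\varsigma_j\,\psi(\Omega t-j).
$$

The signs are fixed before the equation is solved. "Almost every" refers to independent fair signs.

**Theorem 4.1.** *Suppose Assumption 2 holds and $\alpha p_*<1$. For every sufficiently large $\Omega$ there are $\varepsilon_0,r_0>0$ such that the following statements hold for all $0<\varepsilon\le\varepsilon_0$, with $\tilde K=K$.*

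*(i) If $\kappa=0$ and $X_0\ne\tilde X_0$, then $\limsup_{t\to\infty}|\xi_t|\ge r_0$ almost surely.*

*(ii) For almost every sign sequence and every $\kappa\in(0,1]$, the same conclusion holds whenever $\xi_0\ne0$. Moreover, there are $C,\lambda>0$ such that*

$$
\mathbb E\inf\{t:|\xi_t|\ge r_0\}\le C\log\frac{2r_0}{|\xi_0|}\qquad(0<|\xi_0|\le r_0), \tag{4.1}
$$

*and the linearization of (1.1), started from any given nonzero vector, satisfies*

$$
\limsup_{t\to\infty}\frac1t\log|\xi^{\rm lin}_t|\ge\lambda\qquad\text{almost surely}.
$$

**Remark 4.2.** For small $\kappa$, the kernel is positive and its even extension is positive definite, so the memory is dissipative. Indeed, $h$ is a mixture of exponentials, so its cosine transform is at least $c/(1+\omega^2)$. Two integrations by parts bound that of $h\zeta$ by $C/(1+\omega^2)$.

Also, (4.1) rules out every bound of the form $\sup_t\mathbb E\sup_{[t,t+1]}|\xi|^p\le C|\xi_0|^a$ with $p,a>0$. Such a bound would make the probability of separating by time $t$ at most $C(t+1)|\xi_0|^a$.

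For the proof, take $\bar p=1$ and fix

$$
\max\Big(p_*,\frac1{\alpha+1}\Big)<p<\frac1\alpha,\qquad g(t)=(1+|t|)^{-\alpha-1}.
$$

Then $g^p$ is summable and $h^p$ is not. We may assume $\|K\|_{L^1}\le1$.

The error and the linearization both solve

$$
\dot\xi=\mathcal N(X_t,\xi)+\iota f,\qquad f=-K*w, \tag{4.2}
$$

with $\mathcal N(x,\xi)=b(z+\xi)-b(z)$ or $\mathcal N(x,\xi)=A(x)\xi$ respectively. We treat the two cases together. In the linear case, scaling removes every restriction $r\le r_0$ below. In both cases $\xi$ is a deterministic functional of the path $X$.

Let $f^n=-K*(w\mathbf 1_{[0,n]})$ be the force generated before time $n$. Define

$$
a_n=\sup_{[n,n+1]}|\xi|,\qquad \hat a_n=\sup_{t\in[n,n+1]}\Big|\xi_n+\iota\int_n^tf^n\Big|,\qquad H_n=|\xi_n|+\sup_{t\ge n}e^{-(t-n)}|f^n_t| .
$$

The last two quantities are $\mathcal F_n$-measurable. With $C_0=e^{L+2}$, Grönwall's inequality gives

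$$
\hat a_n/C_0\le a_n\le C_0\hat a_n,\qquad a_{n+j}\le C_0^{j+1}H_n. \tag{4.3}
$$

### 4.1 Bursts in the presence of memory

Given $r$ and $\Gamma$, call $n$ *active* if it is calm, $0<\hat a_n\le C_0r$, and $H_n\le\Gamma\hat a_n$.

**Lemma 4.3.** *Fix $p_1\in(p_*,p)$, $\Gamma$, and a sufficiently large $\rho$. There are $\varepsilon_0,r_0,c,C>0$ such that, for $\varepsilon\le\varepsilon_0$ and $r\le r_0$, on the event that $n$ is active,*

$$
\mathbb P\Big(|\xi_t|\ge r\text{ for some }n\le t\le n+C+C\log\frac{C_0r}{\hat a_n}\ \Big|\ \mathcal F_n\Big)\ge c\,(\hat a_n/r)^{p_1}.
$$

*Proof.* We compare the errors along two paths with the same past, so that the force $f^n$ cancels. Condition on $\mathcal F_n$, and let $o(1)$ denote quantities that tend to zero with $\varepsilon_0$ and $r_0$.

**Step 1: separating two errors.** The pair $(\xi_n,f^n|_{[n,n+1]})/\hat a_n$ belongs to the weak-star compact set

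$$
\mathcal C=\Big\{(e,f):|e|+\|f\|_\infty\le3\Gamma,\ \sup_{t\le1}\Big|e+\iota\int_0^tf\Big|=1\Big\}.
$$

With probability at least $1/2$, we have $\beta_n\le\rho$. Then $n+1$ is calm, and by (2.2) the path $X|_{[n,n+1]}$ lies in a fixed compact set.

Take the functions $\phi_i$ of Lemma 2.5, translated to $(n,n+1)$, and let $\xi^i$ solve (4.2) along $X+\phi_i$. On $[n,n+1]$, the functions $\xi/\hat a_n$ and $\xi^i/\hat a_n$ are bounded by $C_0$. They are within $o(1)$ of the corresponding linear solutions in Lemma 2.5.

Hence there is an $\mathcal F_n$-measurable index $i$ such that, with probability at least $c$, the time $n+1$ is calm and $\eta=\xi^i-\xi$ satisfies

$$
|\eta_{n+1}|\ge c\hat a_n,\qquad\sup_{s\le n+1}|\eta_s|\le2C_0\hat a_n .
$$

Let $\tau'$ be the first time after $n$ at which $\max(|\xi|,|\xi^i|)\ge r$. The two paths agree after $n+1$, and $\eta$ vanishes before $n$. Therefore

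$$
|\dot\eta_t-A(X_t)\eta_t|\le o(1)\sup_{s\le t}|\eta_s|\qquad(n+1\le t\le\tau'). \tag{4.4}
$$

**Step 2: amplifying their difference.** Take $R,T$ from Proposition 2.6 for an exponent $p_2\in(p_*,p_1)$. Choose $\rho'$ with $\mathbb P(\max_{j<T}\beta_j>\rho')\le R^{-p_2}$.

Starting at $n_0=n+1$, we make successive attempts. At time $n_j<\tau'$, run the memoryless flow from $Z_{n_j}$, with $e=\eta_{n_j}/|\eta_{n_j}|$. The attempt succeeds if the event of Proposition 2.6 occurs, first at time $n_{j+1}$, and $\beta_l\le\rho'$ for $n_j\le l<n_{j+1}$. If $Z_{n_j}$ is within distance $1$ of $\mathcal D$, success has conditional probability at least $R^{-p_2}$.

During successful attempts, the memoryless paths stay in a ball independent of $j$. As long as $Z$ stays within distance $1$ of them, (2.2) at time $n+1$ bounds its memory force by $C\varepsilon$. Grönwall's inequality improves this distance to $o(1)$. By continuity, $Z$ stays within $o(1)$ of these paths throughout, and the next attempt is available.

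Unless $\tau'\le n_{j+1}$, (4.4) now gives

$$
|\eta_{n_{j+1}}|\ge R|\eta_{n_j}|,\qquad\sup_{[n_j,n_{j+1}]}|\eta|\le2e^{LT}|\eta_{n_j}| .
$$

These inequalities keep $\sup_{s\le n_j}|\eta_s|/|\eta_{n_j}|$ bounded. One choice of $\varepsilon_0,r_0$ therefore works for all $j$.

Let $k$ be the least positive integer with $cR^k\hat a_n\ge2r$. After $k$ successes, $\tau'$ must have occurred. Thus

$$
\mathbb P(\tau'\le n+1+kT\mid\mathcal F_n)\ge cR^{-kp_2}\ge c(\hat a_n/r)^{p_2}.
$$

One of $\xi$ and $\xi^i$ accounts for half of this probability. If it is $\xi^i$, apply Lemma 2.3 with $\theta=p_1/p_2$. ∎

### 4.2 Sparsity of the error

The following pathwise bound handles the inactive times.

**Lemma 4.4.** *For every integer $m\ge1$,*

$$
\sum_{n\le m}H_n^p\le C_1\sum_{n<m}a_n^p,
$$

*where $C_1$ does not depend on $\rho,\varepsilon,\kappa$ or the signs.*

*Proof.* Choose a Schwartz function $\chi$ whose Fourier transform equals $1$ near the support of that of $\psi(\Omega\,\cdot)$. Then $\chi*(1+\kappa\zeta)=1+\kappa\zeta$. The function $h_+=h\mathbf 1_{[0,\infty)}$ satisfies

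$$
|h_+(t-s)-h_+(t)|\le C(1+|s|)^{\alpha+1}g(t).
$$

Consequently $|K-\chi*K|\le Cg$ on $\mathbb R$.

Put $\bar a_j=a_j$ for $0\le j<m$, put $\bar a_m=\max_{j<m}a_j$, and let $\bar a_j=0$ otherwise. Write $[f]_j=\sup_{t\in[j,j+1]}|\int_j^tf|$. By (4.2), $[f]_j\le Ca_j$. For $n\le m$ it follows that

$$
[f^n]_j\le C\bar a_j\quad(j<n),\qquad[f^n]_j\le C\sum_{i=n}^j\bar a_i\quad(j\ge n).
$$

For $j\ge m$, we used $|f^n|\le\bar a_m$.

Integration by parts on each unit interval gives

$$
|\chi*f^n(t)|\le C\sum_j(1+|t-j|)^{-\alpha-2}[f^n]_j .
$$

Combining these estimates, for $t\ge n$ we obtain

$$
|f^n_t|\le C(1+t-n)^{\alpha+2}\sum_ig(n-i)\bar a_i .
$$

Hence $H_n\le C\sum_ig(n-i)\bar a_i$. Take $p$-th powers and sum, using $p<1$ and $\sum g^p<\infty$. ∎

**Proposition 4.5.** *For each integer $k\ge2$, there are $\rho,\varepsilon_0,r_0,C$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $r\le r_0$, and let $\nu$ be the $j$-th calm time for some $j$, with $\nu=0$ allowed. Put*

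$$
\tau=\inf\{t\ge\nu:|\xi_t|\ge r\},\qquad S=\sum_{n+1\le\tau}a_n^p,\qquad S_0=\sum_{n<\nu}a_n^p .
$$

*Then $\mathbb E[S^k\mid\mathcal F_\nu]\le C(r^p+S_0)^k$.*

*Proof.* Condition on $\mathcal F_\nu$, write $\|\cdot\|_k$ for the conditional $L^k$ norm, and assume $|\xi_\nu|<r$, since otherwise $S=S_0$. By monotone convergence, we may replace $S$ by the bounded sum $\sum_{n<m}a_n^p$, where $m=\min(\lfloor\tau\rfloor,N)$ and $N>\nu$.

We split the times in $[\nu,m)$ into three groups. The parameters $\Gamma$ and $\rho$ are chosen first, and $\varepsilon_0,r_0$ afterwards.

**Calm inactive times.** Here $\hat a_n\le H_n/\Gamma$. By (4.3) and Lemma 4.4, these times contribute at most $(C_0/\Gamma)^pC_1S$. Choose $\Gamma$ so that this is at most $S/4$.

**Times that are not calm.** For calm $n$, let $\ell_n$ be the distance to the next calm time, and put $Q_n=\ell_nC_0^{\ell_n}\mathbf 1_{\ell_n\ge2}$. By (4.3), these times contribute at most

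$$
S_1=\sum_{\nu\le n\le m,\ n\text{ calm}}H_n^pQ_n .
$$

Along the calm times, the variables $Q_n$ are identically distributed and each is independent of the past. Their coefficients $H_n^p\mathbf 1_{n\le m}$ are adapted. By (2.3), $\|Q\|_k\to0$ as $\rho\to\infty$.

The Burkholder–Rosenthal inequality [9] states that martingale differences $Y_i$ satisfy

$$
\mathbb E\Big|\sum Y_i\Big|^k\le C_k\,\mathbb E\Big(\sum\mathbb E[Y_i^2\mid\text{past}]\Big)^{k/2}+C_k\sum\mathbb E|Y_i|^k .
$$

Center the $Q_n$ and apply this inequality. With Lemma 4.4, we get

$$
\|S_1\|_k\le C_k'\|Q\|_k\Big\|\sum_{n\le m}H_n^p\Big\|_k\le C_k'\|Q\|_k\big(C_1\|S\|_k+r^p\big),
$$

where $r^p$ covers the case $m=0$. Choose $\rho$ so that $C_k'C_1\|Q\|_k\le1/4$.

**Active times.** Let $Y_n=\hat a_n^p$ if $n$ is active and $\nu\le n<\tau$, and let $Y_n=0$ otherwise. On the event in Lemma 4.3 we have $\hat a_n/r\le Ce^{-c(\tau-n)}$. Since $p>p_1$, that lemma gives

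$$
Y_n\le Cr^p\,\mathbb E\big[e^{-c(\tau-n)}\mathbf 1_{n<\tau}\mid\mathcal F_n\big].
$$

Hence $\mathbb E[\sum_{n\ge l}Y_n\mid\mathcal F_l]\le Cr^p$ for every $l\ge\nu$. Expanding the $k$-th power in ordered indices and conditioning successively gives

$$
\mathbb E\Big(\sum_nY_n\Big)^k\le k!\,(Cr^p)^k .
$$

Adding the three contributions, $\|S\|_k\le S_0+Cr^p+\frac12\|S\|_k$. ∎

### 4.3 A sparse error cannot cancel its memory

Let $\Psi(v)=(\psi*\psi)(\Omega v)$. For almost every sign sequence there is $C$ such that

$$
\Big|\int_I\zeta\Big|+\Big|\int_I\zeta(t)\zeta(t+v)\,dt-|I|\Psi(v)\Big|\le Cn^{2/3} \tag{4.5}
$$

for all $n\ge1$, all intervals $I\subset[0,n]$ and all $|v|\le n$.

To see this, note that $\mathbb E\zeta(t)\zeta(t+v)$ is periodic in $t$ with mean $\Psi(v)$. Flipping $\varsigma_j$ changes either integral by at most $c_j$, where $\sum c_j^2\le Cn$. By the bounded differences inequality, a deviation of $n^{2/3}$ has probability at most $2e^{-cn^{1/3}}$. The integrals are $Cn$-Lipschitz in $v$ and in the endpoints of $I$. A grid of mesh $1/n$ and the Borel–Cantelli lemma give (4.5).

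Let $L'=2L+2$. The functions $\Omega\Psi$ form an approximate identity as $\Omega\to\infty$. We take $\Omega$ so large that

$$
|\Omega\Psi*F(t)-F(t)|\le1/20 \tag{4.6}
$$

whenever $|F|\le2$ on $\mathbb R$ and $F$ is $L'$-Lipschitz within distance $1/(2L')$ of $t$.

**Lemma 4.6.** *There is an integer $k\ge2$, depending only on $\alpha$ and $p$, with the following property. Suppose $\varepsilon,\kappa>0$ and (4.5) holds. Let $\xi$ solve (4.2) along any path, with $|\xi|\le2r$ on $[0,m]$ and $|\xi_{t_0}|=r$ for some $t_0\le m$. Then*

$$
m-t_0\le CS^k,\qquad S=2+r^{-p}\sum_{n<m}a_n^p .
$$

*The constant depends on the kernel, but not on the path or on $r$.*

*Proof.* Divide $\xi$ and $f$ by $r$. Then $|\dot\xi|\le L'$ on $[0,m]$, and Lemma 4.4 gives

$$
\int_0^m|f|^p\,dt\le CS. \tag{4.7}
$$

Outside $[0,m]$, extend $w$ by zero and $y$ by constants. All sums below are over $n<m$. Set

$$
\vartheta=\frac{1/\alpha-p}{12},\qquad k=\Big\lceil\frac{\alpha+2}{\vartheta}\Big\rceil .
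$$

We suppose that $(m-t_0)/S^k$ is large and derive a contradiction.

**Step 1: a detectable part of the error.** At $t_1=t_0+1/(2L')$ we have $|\xi_{t_1}|\ge1/2$. By the definition of $S$, some $t_2\in[t_1,t_1+CS]$ satisfies $|\xi_{t_2}|\le1/20$.

If $|w_{t_1}|\ge1/4$, then (4.6) gives $|\Omega\Psi*w(t_1)|\ge1/5$. Otherwise $|\Omega\Psi*y|$ falls from at least $1/5$ to at most $1/10$ on $[t_1,t_2]$, and the derivative of $\Psi*y$ is $\Psi*w$. In either case, some $u\in[t_1,t_2]$ satisfies

$$
|\Psi*w(u)|\ge c/S. \tag{4.8}
$$

Put $N=(m-u)/2$, so that $N/S^k$ is large.

**Step 2: choosing windows.** Subadditivity of the minimum gives, for $b_n\ge0$ and $\Theta>0$,

$$
\int_{\mathbb R}\min\Big(\Theta,\sum b_nh(t-n)\Big)dt\le C\,\Theta^{1-1/\alpha}\sum b_n^{1/\alpha}. \tag{4.9}
$$

Since $\sum a_n^{1/\alpha}\le2S$, we can take $\Theta=C(S/N)^\alpha$ so that the set

$$
E=\Big\{t:\sum a_nh(t-n)\ge\Theta\Big\}
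$$

has measure at most $N/4$.

Call $[n,n+1]$ *large* if $a_n>N^{-1/12}$. There are at most $SN^{1/12}$ large intervals. Write $w=w^\sharp+w^\flat$, where $w^\sharp$ is the restriction to the large intervals, and split $f=f^\sharp+f^\flat$ accordingly.

Cut $[u+N,u+2N]$ into $\lfloor N^{1/6}\rfloor$ equal windows of length $l\asymp N^{5/6}$. Discard those contained in $E$ and those within distance $l$ of a large interval. At least half remain. On each remaining window $I$,

$$
\sum_{n\text{ large}}a_n\sup_{t\in I}h(t-n)\le C\Theta, \tag{4.10}
$$

because each term varies by at most a constant factor on $I$.

**Step 3: an upper bound.** On the remaining windows, (4.10) gives

$$
|f^\sharp|\le C\min(\Theta,|f|)+C\min(\Theta,|f^\flat|).
$$

The sum of $a_n^{1/\alpha}$ over the intervals that are not large is at most $SN^{-\vartheta}$. By (4.7) and (4.9),

$$
\sum_I\int_I|f^\sharp|\le CS\Theta^{1-p}+CS\Theta^{1-1/\alpha}N^{-\vartheta}\le CS^{\alpha+1}N^{1-\alpha-\vartheta}. \tag{4.11}
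$$

**Step 4: a lower bound.** We test $f^\sharp$ on $I$ against $\zeta(\cdot-u)$. Only large intervals to the left of $I$ contribute. For $s$ in such an interval, (4.5) and integration by parts give

$$
\begin{aligned}
\int_Ih(t-s)\big(1+\kappa\zeta(t-s)\big)\zeta(t-u)\,dt
&=\kappa\Psi(u-s)\int_Ih(t-s)\,dt\\
&\quad+O\Big((N+|u-s|)^{2/3}\sup_{t\in I}h(t-s)\Big).
\end{aligned}
$$

Integrate against $w^\sharp_s\,ds$. The error terms total $O(\Theta N^{2/3})$. For $s\ge u-N$ this follows from (4.10). For $s<u-N$ it follows from $\alpha>2/3$ and $\sum a_n\le2S$.

In the main term, $\Psi$ decays rapidly, $|w^\flat|\le N^{-1/12}$, and $h(t-s)/h(t-u)=1+O(|u-s|/N)$ for $|u-s|\le N/2$. The main term therefore equals

$$
\kappa\big(\Psi*w(u)+O(N^{-1/12})\big)\int_Ih(t-u)\,dt .
$$

Since $\zeta$ is bounded, (4.8) yields

$$
\int_I|f^\sharp|\ge c\,lN^{-\alpha}\big(S^{-1}-CN^{-1/12}-CS^\alpha N^{-1/6}\big)\ge c'\,lN^{-\alpha}/S .
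$$

Summing over the remaining windows and comparing with (4.11) gives $N^\vartheta\le CS^{\alpha+2}$. This is the desired contradiction. ∎

### 4.4 Proof of Theorem 4.1

Take $k$ from Lemma 4.6, and then the constants of Proposition 4.5.

**Failure of synchronization.** Apply Proposition 4.5 with $r=r_0$ at each calm time. Almost surely, on the event $\limsup|\xi_t|<r_0$ we have $\sum_na_n^p<\infty$.

If $\kappa=0$, integration by parts gives

$$
f_t=-\varepsilon\Big(y_t-h(t)y_0+\int_0^th'(t-s)y_s\,ds\Big).
$$

Integrating over $[n,n+1]$ and using $[f]_n\le Ca_n$, we obtain $h(n+1)|y_0|\le C_\varepsilon(g*a)_n$. The right side belongs to $\ell^p$. If $y_0\ne0$, the left side does not. This proves (i).

If $\kappa>0$ and $\xi_0\ne0$, take $r=\max_t|\xi_t|$ and let $m\to\infty$ in Lemma 4.6. This again gives a contradiction.

**Separation time.** Let $\tau_r=\inf\{t\ge0:|\xi_t|\ge r\}$. Lemma 4.6 and Proposition 4.5, with $\nu=0$, give

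$$
\mathbb E\tau_{2r}\le\mathbb E\tau_r+C\qquad(|\xi_0|\le r\le r_0/2).
$$

Sum over $r=2^j|\xi_0|$ and replace $r_0$ by $r_0/2$. This proves (4.1).

**Lyapunov exponent.** In the linear case, let $|\xi_0|=1$ and $T_j=\tau_{2^j}$. The same argument gives $\mathbb ET_j\le Cj$ for all $j$.

Fix a calm time $\nu$ as in Proposition 4.5. Once $2^{jp}>1+S_0$, we have $T_j>\nu$, and hence

$$
\mathbb E[T_{j+1}-T_j\mid\mathcal F_\nu]\le C,
$$

with $C$ independent of $\nu$. Fatou's lemma gives $\mathbb E[\liminf_jT_j/j\mid\mathcal F_\nu]\le C$. Letting $\nu\to\infty$, martingale convergence shows that $\liminf_jT_j/j\le C$ almost surely. The claim follows with $\lambda=(\log2)/C$. ∎

## 5 Examples

We now show that the threshold is crossed within the class of potentials considered in [17].

**Theorem 5.1.** *Let $d=1$ and $\sigma=\sqrt{2\gamma}$. Suppose $U$ is smooth, satisfies Assumption 1, and has $\inf U''>0$. Suppose also that the period of $\ddot x=-U'(x)$ is not constant in the energy. Then $\gamma\mapsto p_*(\gamma)\in[0,\infty]$ is continuous, equals $\infty$ for large $\gamma$, and tends to $0$ as $\gamma\to0$.*

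*Proof.* The potential is not quadratic, so Assumption 2 holds.

**Continuity.** The objects $W,\rho,\mathcal D$ can be chosen uniformly for $\gamma$ near a given $\gamma_0$.

If $p<p_*(\gamma_0)$, then (2.4) persists for nearby $\gamma$ with constant $1/2$. For large $q_0$ this follows from (2.3), and for bounded $q_0$ from continuity of the flow. Hence $p_*(\gamma)\ge p$.

If $p>p_*(\gamma_0)$, then Proposition 2.6 persists with $2R$, $2R^{-p}$ and the target $\mathcal D$ replaced by $R$, $R^{-p}$ and the $1$-neighborhood of $\mathcal D$. Iteration gives $\mathbb P(\mathcal M\ge R^j)\ge R^{-pj}$, so $p_*(\gamma)\le p$.

**Large friction.** If $\sup U''-\inf U''\le3\gamma^2/4$, the memoryless flow contracts a fixed quadratic norm pathwise; see [20] and [17, Proposition 4.1]. Thus $\mathcal M$ is bounded.

**Small friction.** We use the scaling of [4, 19]. Let $E$ be the energy and $\varphi$ the angle variable, with frequency $\omega(E)$. Choose a nondegenerate compact interval $\mathcal I$ of regular energies on which $\omega'\ne0$. Near it, Itô's formula gives

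$$
dE=\gamma b_1\,dt+\sqrt\gamma\,s_1\,dB,\qquad d\varphi=(\omega(E)+\gamma b_2)\,dt+\sqrt\gamma\,s_2\,dB,
$$

with smooth coefficients and $s_1=\sqrt2\,v$.

Put $t=\gamma^{-1/3}s$, and write a tangent vector as $(\gamma^{1/3}\eta_1,\eta_2)$. Up to coefficients of size $O(\gamma^{1/3}|\eta|)$,

$$
d\eta_1=(\partial_\varphi s_1)\,\eta_2\,d\hat B_s,\qquad d\eta_2=\omega'(E)\,\eta_1\,ds,
$$

where $\hat B$ is a Brownian motion. On bounded intervals of $s$, the energy moves by $O(\gamma^{1/3})$ and the angle rotates at speed of order $\gamma^{-1/3}$.

Functions of the angle may therefore be replaced by their averages in the martingale problem. Indeed, for a function $F$ with zero angular mean, apply Itô's formula to the corrector $\gamma^{1/3}\omega^{-1}\int F\,d\varphi$. Uniformly over $E_0\in\mathcal I$, the initial angle and unit $\eta_0$, the process $\eta$ converges in law to the solution of

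$$
d\eta_1=c(E_0)\eta_2\,d\hat B_s,\qquad d\eta_2=\omega'(E_0)\eta_1\,ds. \tag{5.1}
$$

Here $c(E_0)^2>0$ is the angular mean of $(\partial_\varphi s_1)^2$. Likewise, $\gamma^{-1/3}(E_s-E_0)$ converges to a nondegenerate centered Gaussian. Thus $\mathbb P(E_s\in\mathcal I)\ge1/2-o(1)$.

The unit-time propagators of (5.1) are i.i.d. in $SL_2(\mathbb R)$ and have finite logarithmic moments. The group generated by their support contains all upper unipotent matrices and a nontrivial lower one, so it is $SL_2(\mathbb R)$. For such products, Furstenberg's theorem [8, Part A, Chapters II–III] says that $s^{-1}\log|\eta_s|$ converges in probability to a positive constant, uniformly over unit initial vectors. Rescaling time and $\eta_1$ makes this uniform in $E_0\in\mathcal I$ as well.

Given $R>1$, we can therefore choose $s$ such that, for all small $\gamma$ and all these starting points,

$$
\mathbb P\big(E_s\in\mathcal I,\ |\eta_s|\ge R|\eta_0|\big)\ge1/4 .
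$$

The process from $0$ reaches $\{E\in\mathcal I\}$ with positive probability. Iteration gives $\mathbb P(\mathcal M\ge c_\gamma R^j)\ge c_\gamma4^{-j}$. Hence $p_*(\gamma)\le\log4/\log R$ for small $\gamma$, and $R$ was arbitrary. ∎

**Example 5.2.** Let $U(x)=x^2/2+\sqrt{1+x^2}$, so that $1<U''\le2$. The period tends to $\sqrt2\,\pi$ at low energy and to $2\pi$ at high energy, so Theorem 5.1 applies.

For every $\alpha>1$, however large, there is a nonempty open set of frictions with $0<p_*<1/\alpha$. At these frictions the memoryless dynamics synchronizes exponentially fast. Yet every sufficiently weak kernel $\varepsilon(1+t)^{-\alpha}$ prevents almost sure synchronization, and almost every ripple on it produces a positive Lyapunov exponent.

## 6 Conclusion

For weak memory, the stability of Langevin trajectories under common noise is governed by the product $\alpha p_*$. Above the value $1$, the error follows the decay of the kernel, as in the large-friction theory of [17]. Below it, memory preserves old errors long enough for rare bursts to restore them, and no reduction in the strength of the kernel recovers stability.

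We have not treated the critical case $\alpha p_*=1$, kernels of arbitrary strength, or colored noise obeying the fluctuation-dissipation relation. For the pure power law, we prove failure of synchronization but leave open whether the Lyapunov exponent is positive.
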